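# Highway toll allocation on networks: a classification of the fairness axioms for monotone methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two methods for sharing the tolls of a linear highway, equal sharing (Wu et al., 2024) and compensated sharing (Soto-Rodríguez et al., 2025), are characterized by how they divide the loss caused by a blocked link. This paper determines which other divisions are possible. We consider any fixed connected network in which every connected set of segments may be a trip. The methods are efficient and monotone in two senses: a higher toll benefits exactly the segments of the trip, and lengthening a trip benefits none of its old segments.

We first show that if a total or partial loss is divided between the two ends of a link by any rule whatever, as a function of the other losses and the total, then the losses obey a linear equation. We then list all linear fairness axioms that single out a monotone method. Each resulting method pays a toll to the first segment of the trip reached by a random walk, which may be constrained by nested unions of segments. The walk and the unions are uniquely determined by the method. The family contains the weighted Shapley values with positive weights, compensated sharing and, on complete networks, the Owen values.

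**Highlights**

- We characterize a family of monotone toll allocation methods without assuming additivity, symmetry or weights.
- Random walks and a priori unions are consequences of the axioms.
- We describe all linear link fairness axioms that single out a monotone method.
- On a network with five segments, the average tree extension of compensated sharing satisfies no nontrivial axiom of this kind.

## 1. Introduction

When several companies operate a toll network, the payment made for a journey has to be divided among the roads used. The agreement that governs this division also decides who bears the loss when traffic is interrupted. This second aspect is a natural basis for judging whether an agreement is fair.

Cooperative game theory has long been applied to such questions. Littlechild and Thompson (1977) use it to set landing fees, and Kuipers et al. (2013) to share the cost of a highway among its users. On the revenue side, Ginsburgh and Zang (2003) divide the price of a museum pass among the museums visited.

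Wu et al. (2024) introduce the highway toll allocation problem on a line. They characterize the Segments Equal Sharing (SES) method by *toll fairness*: the two segments at a blocked link lose the same amount. Soto-Rodríguez et al. (2025) propose *toll component fairness*, under which the two sides of the link lose the same amount on average. It leads to the Segments Compensated Sharing (SCS) method. These axioms adapt those of Myerson (1977) and Herings et al. (2008). Soto-Rodríguez et al. also place both methods in a large family, and they ask about general networks and the museum pass problem. Shan and Chu (2026) extend the individual methods to networks, using the average tree solution of Herings et al. (2010) in the case of SCS.

The literature on graph games contains further fairness axioms, including weighted ones (Haeringer, 1999; Béal et al., 2012) and axioms for a priori unions (Vázquez-Brage et al., 1996). In each case a comparison of losses is postulated and a solution is derived from it. Casajus (2021) shows that a qualitative comparison between two players can lead to the weighted Shapley values. We know of no result that classifies comparisons involving all the players.

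In this paper the fairness axiom is the unknown. Our requirement, *link determinacy*, says only that the losses of the two ends of a disrupted link are determined by the total loss and the losses of the other segments. The network is fixed, every connected set of segments is a possible trip, and disruptions may be partial. For efficient methods with the two monotonicity properties described above, we prove the following.

1. Link determinacy forces a linear equation on the losses (Theorem 5.1).
2. Such equations single out the method exactly when it is a *Segments Walk Sharing* (SWS) method whose unions satisfy a clique condition. The equations are then unique up to scale, and we give them explicitly (Theorem 5.2).
3. Determinacy on all stretches of road characterizes the whole SWS family, and the parameters of each method are unique (Theorem 4.1). On complete networks, links suffice (Corollary 5.1).

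Some ingredients come from other fields. First-visit probabilities define the choice model of Blanchet et al. (2016), whose relation with random orders is due to Berbeglia (2016). Recovering a process from its hitting distributions goes back to Knight and Orey (1964). Our construction of unions resembles the hierarchy of cycles of Freidlin and Wentzell (1984). The proofs below do not use results from these works.

Section 2 presents the model and Section 3 defines the SWS methods. Section 4 characterizes them and relates them to the segments allocation game. Section 5 classifies the link fairness axioms. Section 6 contains applications and Section 7 concludes. An appendix deals with the independence of the axioms.

## 2. Preliminaries

### 2.1. Cooperative game theory concepts

Let $N$ be a set of $n\ge2$ players. For $x\in\mathbb R^N$ and $S\subseteq N$, put $x(S)=\sum_{i\in S}x_i$. We write $\mathbb R^S$ for the vectors that vanish outside $S$, and $\mathbf 1_k$ for the $k$th unit vector. Probability distributions are treated as vectors.

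A TU-game is a function $v:2^N\to\mathbb R$ with $v(\emptyset)=0$. The unanimity game $u_S$ has worth 1 on the supersets of $S$ and 0 elsewhere. The core consists of the vectors $x$ with $x(N)=v(N)$ and $x(S)\ge v(S)$ for all $S$. A *random order value* (Weber, 1988) gives each player its expected marginal contribution under a fixed lottery over orders of arrival.

A *network* is a connected undirected graph $G$ on $N$. Its nodes are the segments and its edges are the links. For $K\subset N$ and $r\notin K$, let $C(K,r)$ be the component of $G-K$ that contains $r$.

### 2.2. Highway toll allocation problem

A *trip* is a nonempty connected set of segments, and $\mathcal C$ is the set of all trips. A *toll matrix* is a vector $T=(t_S)\in\mathbb R_+^{\mathcal C}$. Its *segments allocation game* is $v_T=\sum_S t_Su_S$. On a line, the trips are the intervals $[a,b]$, and this is the model of Wu et al. (2024). On a complete network it is the museum pass problem.

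A *method* is a map $f:\mathbb R_+^{\mathcal C}\to\mathbb R_+^N$. Let $\delta^S$ be the matrix with toll 1 on $S$ and no other toll, and put
$$\mu_S=f(\delta^S).$$
The method is *linear* if $f(T)=\sum_S t_S\mu_S$ for all $T$. The SES method is linear, with $\mu_S$ uniform on $S$. The SCS method on a line is also linear. For $a<b$, it gives $a/n$ of the toll of $[a,b]$ to $a$, $(n-b+1)/n$ to $b$, and $1/n$ to each inner segment.

A *disruption at* $R\in\mathcal C$ is a pair of matrices $(T,T')$ such that $T'\le T$, and $t'_S=t_S$ unless $S\supseteq R$. Its *loss vector* is $\Delta=f(T)-f(T')$. The disruption is a *blockage* if $t'_S=0$ for every $S\supseteq R$. Thus a disruption may represent a closure during part of the accounting period.

Let $w$ assign a vector $w^{ij}\in\mathbb R^N$ to each link $ij$.

**$w$-fairness.** Every blockage of a link $ij$ satisfies $w^{ij}\cdot\Delta=0$.

The equation then holds for every disruption $(T,T')$ at $ij$, because blocking $ij$ in $T$ and in $T'$ gives the same matrix. On a line, toll fairness and toll component fairness are the cases
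$$\Delta_i=\Delta_{i+1}\qquad\text{and}\qquad \frac1i\sum_{k\le i}\Delta_k=\frac1{n-i}\sum_{k>i}\Delta_k .$$

**Sub-highway efficiency.** If $H\in\mathcal C$ contains every trip with positive toll that meets it, then $\sum_{i\in H}f_i(T)=v_T(H)$.

**Theorem 2.1** (Wu et al., 2024; Soto-Rodríguez et al., 2025). *On a line, sub-highway efficiency and toll fairness characterize the SES method. Sub-highway efficiency and toll component fairness characterize the SCS method.*

## 3. Toll allocation methods

The SCS method can be described by a token. Place it on a uniformly chosen segment, move it toward the trip, and pay the toll to the first segment of the trip that it reaches. We generalize this in two ways. The token may make random jumps. There may also be unions of segments that release the token only when none of their members belongs to the trip.

**Definition 3.1.** A *routing scheme* assigns to each $r\in N$ a family $\mathcal U_r$ of nonempty subsets of $N\setminus\{r\}$, called *unions*. It assigns to each $K\in\mathcal U_r$ a probability distribution $p_K^r$ on $C(K,r)$, called its *exit law*. Four conditions are required.

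- **(R1)** $\mathcal U_r$ contains every singleton of $N\setminus\{r\}$, and any two of its members are nested or disjoint.
- **(R2)** If $K\in\mathcal U_r$ and $s\in C(K,r)$, then $K\in\mathcal U_s$ and $p_K^s=p_K^r$.

Fix $r$. The *parts* of a union $K$ with $|K|\ge2$ are the maximal unions properly contained in it. The parts of $N$ are the maximal unions and $\{r\}$. Each union is a part of exactly one set, its *parent*. A union $K$ *leads to* a set $L$ if $p_K^r(L)>0$.

- **(R3)** If $K\in\mathcal U_r$ and $|K|\ge2$, the exit laws of the parts of $K$ are concentrated on $K$. Moreover, the relation "leads to" is strongly connected on these parts.
- **(R4)** From every part of $N$, the part $\{r\}$ can be reached through this relation on the parts of $N$.

If all unions are singletons, a scheme simply specifies a jump from $k$ into each component of $G-k$, in such a way that every destination can be reached.

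Given a trip $S$, choose $r\in S$ and put $\mathcal U_S=\{K\in\mathcal U_r:K\cap S=\emptyset\}$. Since $S$ is connected, (R2) shows that neither this family nor its exit laws $p_K$ depend on $r$. For $k\notin S$, let $K_S(k)$ be the largest member of $\mathcal U_S$ containing $k$. The *walk toward $S$* jumps from $k\notin S$ according to the exit law of $K_S(k)$, and stops when it is in $S$.

Let $\nu_S(k)$ be the distribution of the stopping place when the walk starts at $k$. Put $\Pi_Sx=\sum_kx_k\nu_S(k)$.

**Lemma 3.1.** *Let $S\subseteq U$ be trips.*

1. *The walk toward $S$ stops with probability one.*
2. *$\Pi_S\Pi_U=\Pi_S$.*
3. *If $r\in S$ and $K\in\mathcal U_r$ meets $S$, then the walk toward $S$ started in $K$ stays in $K$.*

*Proof.* 1. Fix $r\in S$. As the walk is a finite Markov chain, it suffices to show that the set $Z$ of segments from which it cannot reach $S$ is empty. Suppose otherwise. The walk cannot leave $Z$, and $Z$ is made up of maximal members of $\mathcal U_S$. Among these, choose one whose parent $P$ has the fewest elements. By maximality, $P$ meets $S$.

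Let $L$ be a part of $P$ containing some $k\in Z$. The sets $L$ and $K_S(k)$ are nested. If $K_S(k)$ were larger, it would contain $P$ and meet $S$. If it were smaller, its parent would be smaller than $P$. Hence $L=K_S(k)\subseteq Z$. So the parts of $P$ that meet $Z$ lie in $Z$ and lead only to one another. This contradicts (R3) or (R4).

2. Let $k\notin U$, $K=K_U(k)$ and $K^*=K_S(k)$, so that $K\subseteq K^*$. On $K^*$ the function $\nu_S$ is constant and equal to $\Pi_Sp_{K^*}$. If $K\ne K^*$, then $p_K$ is concentrated on $K^*$. In both cases $\Pi_Sp_K=\nu_S(k)$. Thus the expected value of $\nu_S$ at the token's position does not change during the walk toward $U$. By part 1, $\Pi_S\nu_U(k)=\nu_S(k)$. For $k\in U$ this equality is trivial.

3. If $k\in K\setminus S$, then $K_S(k)$ is a proper subset of $K$. Its exit law is concentrated on its parent, which lies in $K$. ∎

**Definition 3.2.** Take a routing scheme and a strictly positive probability distribution $\pi$ on $N$. The associated *Segments Walk Sharing method* (SWS method) is
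$$f(T)=\sum_{S\in\mathcal C}t_S\,\Pi_S\pi .$$

**Example 3.1.**

(a) Let all unions be singletons, and let $p^r_{\{k\}}$ be $\pi$ conditioned on $C(\{k\},r)$. Each jump, conditioned on landing in $S$, has a law proportional to $\pi$. Hence $\mu_S(i)=\pi_i/\pi(S)$ for $i\in S$. This is a weighted Shapley value (Kalai and Samet, 1987), and it is SES when $\pi$ is uniform.

(b) On a line, take singleton unions and uniform $\pi$, and let the token move one step toward $r$. This gives SCS.

(c) On a complete network, partition $N$ into $m\ge2$ blocks, and let $B(k)$ be the block of $k$. Put $\pi_k=1/(m|B(k)|)$. Let $\mathcal U_r$ consist of the singletons and blocks that avoid $r$. The exit law of a block $B$ is $\pi$ conditioned on $N\setminus B$. That of $\{k\}\ne B(k)$ is uniform on $B(k)\setminus\{k\}$. Each toll is then divided equally among the blocks that meet the trip, and equally among the trip's segments within each block. This is the Owen (1977) value. △

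## 4. Characterization of the Segments Walk Sharing methods

### 4.1. Properties

**Efficiency.** $\sum_if_i(T)=\sum_St_S$ for every $T$.

The next property says that an additional payment benefits exactly the segments used. It is a strict form of the strong monotonicity of Young (1985), stated for tolls.

**Toll monotonicity.** For every $T$, every trip $S$ and every $t>0$, we have $f_i(T+t\delta^S)>f_i(T)$ if $i\in S$, and $f_i(T+t\delta^S)=f_i(T)$ otherwise.

Soto-Rodríguez et al. (2025) require that extending a trip affect only the old segment at which the extension takes place. We allow it to affect any old segment, provided that none gains.

**Extension monotonicity.** If $S$ and $S\cup\{k\}$ are trips, then $\mu_{S\cup\{k\}}(i)\le\mu_S(i)$ for all $i\in S$.

We call a method *monotone* if it has these three properties. The first two imply that $f(0)=0$ and that $\mu_S$ is a probability distribution with support $S$. Adding the tolls one trip at a time shows that they also imply sub-highway efficiency.

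A method is *determinate at* $R$ if any two disruptions at $R$ that have the same total loss, and the same loss for each segment outside $R$, have the same loss vector. This does not say how the members of $R$ should divide their loss. It says only that like cases are settled alike.

**Stretch determinacy.** The method is determinate at every $R\in\mathcal C$.

**Theorem 4.1.** *A method is monotone and satisfies stretch determinacy if and only if it is an SWS method. The distribution $\pi$ and the routing scheme are uniquely determined by the method.*

*Proof.* Let $f$ be an SWS method. It is efficient, and it is toll monotone because $\mu_S(i)\ge\pi_i>0$ for $i\in S$. By Lemma 3.1, $\mu_S=\Pi_S\mu_U$ whenever $S\subseteq U$. This gives extension monotonicity. It also shows that a disruption at $R$ satisfies
$$\Pi_R\Delta=\Delta(N)\,\mu_R. \tag{1}$$
Since $\Pi_R$ is the identity on $\mathbb R^R$, determinacy follows.

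Conversely, let $f$ be monotone and satisfy stretch determinacy.

*Step 1: linearity.* The pair $(T+t\delta^S,T)$ is a disruption at $S$ with total loss $t$ and no loss outside $S$. Its loss vector $g_S(t)$ is therefore independent of $T$. Hence $g_S(t+t')=g_S(t)+g_S(t')$. As $g_S$ is nonnegative, $g_S(t)=t\mu_S$, and $f$ is linear.

*Step 2: projections.* Put
$$D_S=\operatorname{span}\{\mu_U-\mu_S: U\in\mathcal C,\ U\supseteq S\}.$$
Every element of $D_S$ is the difference of two loss vectors of disruptions at $S$ with the same total. Determinacy at $S$ gives
$$D_S\cap\mathbb R^S=\{0\}. \tag{2}$$
Also, $D_U\subseteq D_S$ if $S\subseteq U$.

For each $k$ there is a probability distribution $\nu_S(k)$ on $S$ with $\mathbf 1_k-\nu_S(k)\in D_S$. We prove this by downward induction on $|S|$, the case $S=N$ being trivial. Choose $l\notin S$ linked to $S$, and let $U=S\cup\{l\}$. By monotonicity,
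$$\frac{\mu_U-\mu_S}{\mu_U(l)}=\mathbf 1_l-q$$
for a probability distribution $q$ on $S$. We obtain $\nu_S(k)$ from $\nu_U(k)$ by redistributing the mass at $l$ according to $q$.

Thus $\mathbb R^N=\mathbb R^S\oplus D_S$, and the projection $\Pi_S$ onto $\mathbb R^S$ along $D_S$ sends $\mathbf 1_k$ to $\nu_S(k)$. With $\pi=\mu_N$,
$$\Pi_S\pi=\mu_S,\qquad \Pi_S\Pi_U=\Pi_S\quad(S\subseteq U). \tag{3}$$
It remains to produce a scheme with these hitting distributions.

*Step 3: the unions.* Fix $r$. We define $\mathcal U_r$ recursively by size, together with the exit laws
$$p_K^r=\nu_{C(K,r)}(k)\qquad(k\in K). \tag{4}$$
All singletons of $N\setminus\{r\}$ belong to $\mathcal U_r$. A larger set $K\subseteq N\setminus\{r\}$ belongs to it if $K$ has a partition into $m\ge2$ members $K_1,\dots,K_m$ of $\mathcal U_r$ for which the matrix $\big(p^r_{K_a}(K_b)\big)_{a,b}$ is stochastic and irreducible.

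We must check that (4) does not depend on $k$. Let $C=C(K,r)$, which is contained in each $C(K_a,r)$. By (3), $\nu_C$ is constant on $K_a$, with value $z_a=\Pi_Cp^r_{K_a}$. Then $z_a=\sum_bp^r_{K_a}(K_b)z_b$. By irreducibility, all the $z_a$ are equal.

*Step 4: the unions form a scheme.* We first prove the following statement.

> (∗) If $K,L\in\mathcal U_r$ are distinct, intersect and satisfy $|L|\le|K|$, then $L\subset K$ and $p_L^r$ is concentrated on $K$.

Use induction on $|K|+|L|$. The set $K$ is not a singleton, so it has a partition $K_1,\dots,K_m$ as in Step 3. Suppose that no $K_a$ contains $L$. By induction, every $K_a$ that meets $L$ lies in $L$ and has its exit law concentrated on $L$. Irreducibility then gives $K\subseteq L$, which is impossible. So $L\subseteq K_a$ for some $a$. The assertion about $p_L^r$ holds by definition if $L=K_a$, and by induction otherwise.

Statement (∗) gives (R1). Its proof shows that $K_1,\dots,K_m$ are the parts of $K$, which gives (R3). If $s\in C(K,r)$, then $C(L,s)=C(L,r)$ for all $L\subseteq K$. The recursion inside $K$ is then the same for $r$ and $s$, which gives (R2).

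If (R4) failed, the Markov chain on the maximal unions would have a closed communicating class. This class has at least two members, because $p_K^r(K)=0$. Together they would form a larger member of $\mathcal U_r$, a contradiction.

*Step 5: the scheme generates $f$.* Let $r\in S$ and $k\in K\in\mathcal U_S$. Since $S\subseteq C(K,r)$, equations (3) and (4) give $\nu_S(k)=\Pi_Sp_K$. So the expected value of $\nu_S$ does not change during the walk toward $S$. The walk stops by Lemma 3.1, and $\nu_S(i)=\mathbf 1_i$ for $i\in S$. Hence $\nu_S(k)$ is its stopping distribution. By (3), $f$ is the associated SWS method.

*Step 6: uniqueness.* Suppose that $\pi'$ and a scheme with unions $\mathcal U'_r$ also generate $f$. Then $\pi'=\mu_N$. The maps $\Pi'_S$ of this scheme are the identity on $\mathbb R^S$ and vanish on $D_S$, so $\Pi'_S=\Pi_S$.

Let $K\in\mathcal U'_r$ and $C=C(K,r)$. No union properly containing $K$ is disjoint from $C$, since the exit law of $K$ would be concentrated both on that union and on $C$. The walk toward $C$ therefore leaves $K$ by this exit law and stops at once. So the exit law is given by (4). By (R3) and induction on size, $\mathcal U'_r\subseteq\mathcal U_r$.

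Suppose that $L\in\mathcal U_r\setminus\mathcal U'_r$, and let $P$ be the smallest member of $\mathcal U'_r\cup\{N\}$ containing $L$. Consider the parts of $P$ in the second scheme that meet $L$. By (∗), they lie in $L$ and lead only to one another. Since $L\ne P$ and $r\notin L$, this contradicts (R3) or (R4). ∎

### 4.2. Relation with the segments allocation game

**Theorem 4.2.** *For every SWS method $f$ there is a random order value $\varphi$ such that $f(T)=\varphi(v_T)$ for all $T$. Moreover, $f(T)$ belongs to the core of $v_T$.*

*Proof.* Draw a segment $k$ from $\pi$ and remove it. In each remaining component $C$, draw a segment $k'$ from $\nu_C(k)$ and remove it. Continue in each component $C'$ of $C\setminus\{k'\}$ with the law $\nu_{C'}(k')$, and so on.

Until one of its segments is drawn, a trip $S$ lies in a single component $C$, and $\Pi_S\nu_C(k)=\nu_S(k)$. Hence the first segment of $S$ to be drawn has distribution $\Pi_S\pi=\mu_S$. Let the players arrive in the reverse order of drawing. The marginal vector of $v_T$ then gives $t_S$ to that segment, so its expectation is $f(T)$.

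Finally, each coalition receives the whole toll of every trip that it contains. So $f(T)$ is in the core. ∎

## 5. The general family of fairness axioms

We now return to axioms about single links.

**Link determinacy.** The method is determinate at every link.

Equivalently, for each link $ij$ there is some function that gives $\Delta_i$ in terms of $\Delta(N)$ and $(\Delta_k)_{k\ne i,j}$. No regularity is assumed of this function. The next result shows that it can nevertheless be taken to be linear.

**Theorem 5.1.** *A method satisfying efficiency, toll monotonicity and link determinacy satisfies $w$-fairness for some $w$ with $w^{ij}_i\ne w^{ij}_j$ at every link.*

*Proof.* Changing one toll at a time gives $\|f(T)-f(T')\|_1\le\|T-T'\|_1$, so $f$ is continuous. Fix a link $ij$ and trips
$$\{i,j\}=S_2\subset S_3\subset\dots\subset S_n=N,\qquad S_m\setminus S_{m-1}=\{s_m\}.$$
Put $y(T)=\big(\sum_kf_k(T),f_{s_3}(T),\dots,f_{s_n}(T)\big)\in\mathbb R^{n-1}$. By determinacy there is a function $\Phi$ such that every disruption at $ij$ satisfies
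$$f_i(T)-f_i(T')=\Phi\big(y(T)-y(T')\big). \tag{5}$$

For strictly positive $T$ and $u=(u_2,\dots,u_n)\in(0,\infty)^{n-1}$, define
$$A(u)=\sum_mu_m\delta^{S_m},\qquad Y_T(u)=y(T+A(u))-y(T).$$
The map $Y_T$ is injective. Indeed, let $m$ be the largest index at which $u$ and $u'$ differ. If $m\ge3$, the payoffs of $s_m$ differ by toll monotonicity. If $m=2$, the totals differ.

By Brouwer's invariance of domain, a continuous injection from an open subset of $\mathbb R^d$ into $\mathbb R^d$ is open. Hence $Y_T$ is a homeomorphism onto a connected open set $O_T$, and $(T,u)\mapsto(T,Y_T(u))$ is an open map. By (5), $\Phi$ is continuous on $O_T$.

Take $u<u'$ in every coordinate, and let $a=Y_T(u)$ and $a'=Y_T(u')$. If $x$ is near $a$ and $x'$ is near $a'$, their preimages are still ordered. So (5) gives $\Phi(x')-\Phi(x)=\Phi(x'-x)$. Applying this to $(x,a')$ and to $(x+h,a'+h)$ yields, for small $h$,
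$$\Phi(x+h)-\Phi(x)=\Phi(a'+h)-\Phi(a').$$
The left side is thus independent of $x$ near $a$. It is therefore a continuous and locally additive function of $h$, hence linear near 0. So $\Phi$ is locally affine on $O_T$, and affine by connectedness. Letting $u\to0$ shows that $\Phi(x)=\lambda_T\cdot x$ on $O_T$ for some vector $\lambda_T$.

By openness, the sets $O_{T'}$ with $T'$ near $T$ contain a common ball. Thus $\lambda_T$ is locally constant in $T$, and so equals a fixed vector $\lambda$. Put
$$\ell(T)=f_i(T)-\lambda\cdot y(T).$$

Now take any trip $S\supseteq\{i,j\}$ and any strictly positive $T_1$. Write $T_1=T+A(u)$ with $T$ and $u$ strictly positive. For small $t\ge0$, the vector $y(T_1+t\delta^S)-y(T)$ lies in $O_T$. Hence (5) gives $\ell(T_1+t\delta^S)=\ell(T)=\ell(T_1)$.

As a function of $t_S$, therefore, $\ell$ is continuous and has right derivative zero everywhere, so it is constant. By continuity this extends to all toll matrices. Thus no disruption at $ij$ changes $\ell$. Finally, $\ell(T)=w^{ij}\cdot f(T)$ for a vector with $w_i^{ij}-w_j^{ij}=1$. ∎

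A linear axiom may be too weak to identify a method. Only one obstruction can occur, and the following property excludes it. A *chordless route* is a trip with at least three segments that induces a path in $G$.

**Sensitivity.** If $S$ is a chordless route with ends $k$ and $l$, then $\mu_S$, $\mu_{S\setminus\{k\}}$ and $\mu_{S\setminus\{l\}}$ do not all agree on the inner segments of $S$.

Sensitivity holds whenever a segment added at the end of a route takes something from its neighbor, as under SES and SCS. It is vacuous on complete networks.

A routing scheme satisfies the *clique condition* if, for every $r$ and $K\in\mathcal U_r$, the segments of $K$ that are linked to $C(K,r)$ are pairwise linked.

**Theorem 5.2.** *For a monotone method $f$, the following statements are equivalent.*

- *(a) $f$ satisfies link determinacy and sensitivity.*
- *(b) For some $w$, $f$ is the only method satisfying efficiency, toll monotonicity and $w$-fairness.*
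- *(c) $f$ is an SWS method whose scheme satisfies the clique condition.*

*In (b), each $w^{ij}$ is unique up to a nonzero factor. The axiom at $ij$ is*
$$\frac{\sum_kh_k\Delta_k}{\sum_kh_k\pi_k}=\frac{\sum_k(1-h_k)\Delta_k}{\sum_k(1-h_k)\pi_k}, \tag{6}$$
*where $h_k$ is the probability that the walk toward $\{i,j\}$ started at $k$ stops at $i$.*

*Proof.* Given $w$ and a trip $S$, put
$$Z_S=\{x\in\mathbb R^S: x(S)=0,\ w^{ij}\cdot x=0\text{ for every link }ij\text{ in }S\}.$$
Under $w$-fairness, $w^{ij}\cdot\mu_S=0$ for every link $ij$ in $S$.

*(a) implies (b).* Take $w$ from Theorem 5.1. We show by induction on $|S|$ that $Z_S=\{0\}$. This is clear for $|S|\le2$. Let $|S|\ge3$ and suppose that $0\ne x\in Z_S$.

Call $k\in S$ *removable* if $S\setminus\{k\}$ is a trip. For such $k$, put $d^k=\mu_S-\mu_{S\setminus\{k\}}$. Its $k$th coordinate is positive and its other coordinates are nonpositive. The vector $x-(x_k/d^k_k)d^k$ belongs to $Z_{S\setminus\{k\}}=\{0\}$. Hence $x_k\ne0$, and every other coordinate of $x$ is zero or has the opposite sign.

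The leaves of any spanning tree of $S$ are removable, so there are two removable segments $k$ and $l$. The sign conditions force $x$ to be a multiple of $\mathbf 1_k-\mathbf 1_l$. Therefore no third segment is removable. A segment with three neighbors in $S$ would give a spanning tree with at least three leaves, and all segments of a cycle are removable. So $S$ is a chordless route with ends $k$ and $l$. Both $d^k$ and $d^l$ are multiples of $x$, contrary to sensitivity.

Now let $f'$ satisfy the three properties in (b). Then
$$f'(T+t\delta^S)-f'(T)-t\mu_S\in Z_S=\{0\},$$
so $f'(T)=\sum_St_S\mu_S$. This applies to $f$ as well, and hence $f'=f$.

*(b) implies (a).* Suppose that $0\ne x\in Z_S$. Consider the linear method with shares $\mu_U$ for $U\ne S$, and $\mu_S+\varepsilon x$ for $S$. It satisfies the three properties for every small $\varepsilon$, contrary to uniqueness. So all the spaces $Z_S$ are zero.

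If two disruptions at $R$ have the same total loss and the same losses outside $R$, their loss vectors differ by an element of $Z_R$. Hence $f$ satisfies stretch determinacy, and in particular link determinacy.

If sensitivity failed for $S$, $k$ and $l$, then $d^k$ and $d^l$ would be nonzero multiples of $\mathbf 1_k-\mathbf 1_l$. Every link in $S$ lies in $S\setminus\{k\}$ or in $S\setminus\{l\}$. Thus $\mathbf 1_k-\mathbf 1_l\in Z_S$, a contradiction.

*(a) and (b) imply (c).* We have just shown stretch determinacy, so $f$ is an SWS method by Theorem 4.1. Lemma 3.1 gives, for removable $k$,
$$\mu_{S\setminus\{k\}}=\mu_S+\mu_S(k)\big(\nu_{S\setminus\{k\}}(k)-\mathbf 1_k\big). \tag{7}$$
Suppose that $K\in\mathcal U_r$ contains unlinked segments $k$ and $l$, both linked to $C=C(K,r)$. A shortest path from $k$ to $l$ with inner segments in $C$ is a chordless route $S$. By (R2), we may take $r$ to be one of its inner segments. Part 3 of Lemma 3.1 gives
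$$\nu_{S\setminus\{k\}}(k)=\mathbf 1_l,\qquad \nu_{S\setminus\{l\}}(l)=\mathbf 1_k. \tag{8}$$
By (7), this contradicts sensitivity.

*(c) implies (a).* Link determinacy follows from Theorem 4.1. Suppose that sensitivity fails for a route $S$ with ends $k,l$ and set of inner segments $M$. Then (7) gives (8). Let $K=K_M(k)$ and $L=K_M(l)$. The clique condition excludes $K=L$, so these unions are disjoint.

The walks toward $M$ and toward $M\cup\{l\}$ have the same transitions outside $M\cup L$. By (8), the walk toward $M$ started at $k$ almost surely enters $L$ before $M$. The same is true from every segment of $K$, since all of them have the same transition law. Symmetrically, from $L$ it enters $K$ before $M$. It therefore never reaches $M$, contrary to Lemma 3.1.

*The equation.* Coordinate $i$ of (1), with $R=\{i,j\}$, reads $h\cdot\Delta=(h\cdot\pi)\Delta(N)$. Since $0<h\cdot\pi<1$, this is equivalent to (6). The shares $\mu_{S_2},\dots,\mu_{S_n}$ along the chain used in Theorem 5.1 are linearly independent, because their supports strictly increase. Hence only one nonzero vector, up to scale, annihilates all loss vectors at $ij$. Finally, $w^{ij}\ne0$ because $Z_{\{i,j\}}=\{0\}$. ∎

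Suppose that $w$-fairness and sub-highway efficiency characterize a monotone method, as in Theorem 2.1. Then (b) holds, so the axiom is of the form (6). In this sense every such axiom is a component fairness axiom: segment $k$ has size $\pi_k$ and belongs to the side of $i$ with probability $h_k$. Toll component fairness is the case of uniform sizes and the two actual sides of the link. Toll fairness is the case of uniform sizes in which every third segment belongs equally to both sides.

**Corollary 5.1.**

1. *On a complete network, the monotone methods satisfying link determinacy are exactly the SWS methods.*
2. *On a tree, the methods in Theorem 5.2 are exactly the SWS methods whose unions are all singletons.*

*Proof.* On a complete network, sensitivity and the clique condition always hold. On a tree, two linked segments of $K$ cannot both be linked to $C(K,r)$. Under the clique condition, only one segment $k\in K$ is therefore linked to it, and $C(\{k\},r)=C(K,r)$. The exit law of $\{k\}$ is then concentrated outside $K$, so (R3) gives $K=\{k\}$. Conversely, singleton unions satisfy the clique condition. ∎

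The first part yields a statement about general TU-games. Call $i$ a *necessary player* in $v$ if $v(S)=0$ whenever $i\notin S$.

**Corollary 5.2.** *Let $\varphi$ be a random order value in which every player arrives last with positive probability. The following statements are equivalent.*

1. *For each pair of distinct players $i,j$ there is $w^{ij}\ne0$ such that $w^{ij}\cdot\varphi(v)=0$ whenever both players are necessary in $v$.*
2. *The map $T\mapsto\varphi(v_T)$ is an SWS method on the complete network.*

*Proof.* For $i\in S$, the share $\mu_S(i)=\varphi_i(u_S)$ is the probability that $i$ arrives last in $S$. So the method is monotone. The games in which $i$ and $j$ are necessary are spanned by the $u_S$ with $S\supseteq\{i,j\}$. Thus statement 2 implies statement 1 by (6).

Conversely, suppose that statement 1 holds and $w_i^{ij}=w_j^{ij}$. The game $u_{\{i,j\}}$ shows that both are zero, and the games $u_{\{i,j,k\}}$ then give $w^{ij}=0$. Hence $w_i^{ij}\ne w_j^{ij}$, which gives link determinacy. Corollary 5.1 applies. ∎

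## 6. Applications

### 6.1. The linear highway

The classification contains a simple path from toll fairness to toll component fairness. For $\theta\in[0,1]$, put $g_m=1+\theta+\dots+\theta^{m-1}$, with $g_0=0$ and $0^0=1$. Discount each loss by its distance from the blocked link:
$$\frac1{g_i}\sum_{k\le i}\theta^{\,i-k}\Delta_k=\frac1{g_{n-i}}\sum_{k>i}\theta^{\,k-i-1}\Delta_k. \tag{9}$$

**Proposition 6.1.** *On a line, exactly one method satisfies efficiency, toll monotonicity and (9). It is the SWS method that divides the toll of $[a,b]$, for $a<b$, in proportion to $g_a$ for the entrance, $g_{n-b+1}$ for the exit, and 1 for each inner segment.*

*Proof.* For $a\le i<b$ we have $\theta^{i-a}g_a+g_{i-a}=g_i$. So the left side of (9), evaluated at these weights, equals 1. The same holds for the right side. The method thus satisfies (9), and hence link determinacy.

Extending $[a,b]$ to $[a-1,b]$ lowers the weight of $a$ by $\theta g_{a-1}$ and raises the total weight by $(1-\theta)g_{a-1}$. No old segment gains, and $a$ loses strictly. Extensions at the exit are symmetric, and extensions of one-segment trips are immediate. Theorem 5.2 applies. ∎

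The cases $\theta=0$ and $\theta=1$ are SES and SCS. Simply averaging these two methods does not preserve fairness, as the next result allows us to check.

**Proposition 6.2.** *On a line, let $f$ be linear, monotone and determinate at $[a+1,b-1]$, where $b-a\ge2$. Then*
$$\mu_{[a,b]}=\alpha\mu_{[a,b-1]}+\beta\mu_{[a+1,b]}+(1-\alpha-\beta)\mu_{[a+1,b-1]}, \tag{10}$$
*where $\alpha=\mu_{[a,b]}(a)/\mu_{[a,b-1]}(a)$ and $\beta=\mu_{[a,b]}(b)/\mu_{[a+1,b]}(b)$. In particular, an SWS method on a line is determined by the shares of entrances and exits.*

*Proof.* With $R=[a+1,b-1]$, the difference of the two sides lies in $D_R\cap\mathbb R^R$, which is zero as in (2). The last assertion follows by induction on the length of the trip. ∎

**Example 6.1.** Take $n=5$ and the average of SES and SCS. Multiplied by 120, the shares of $[1,4]$, $[1,3]$, $[2,4]$ and $[2,3]$ are
$$(27,27,27,39,0),\quad(32,32,56,0,0),\quad(0,44,32,44,0),\quad(0,54,66,0,0).$$
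Here $\alpha=27/32$ and $\beta=39/44$. The second coordinate of (10) would read $27=66-54\cdot257/352$, which is false. So this method, although monotone and always in the core, is not determinate at the link $\{2,3\}$. △

### 6.2. A ring road with a spur

Let segments $1,2,3,4$ form a ring, and let segment 5 be linked to 1 and 2. With equal weights, the extension of SCS by Shan and Chu (2026) is the average tree solution of Herings et al. (2010). It averages over the depth-first search trees of the network (Baron et al., 2011). There are 18 such trees, represented by the following search orders.

| Root | Orders |
|---|---|
| 1 | 15234, 12534, 14325 |
| 2 | 25143, 21543, 23415 |
| 3 | 32514, 32154, 34125, 34152 |
| 4 | 41523, 41253, 43215, 43251 |
| 5 | 51234, 51432, 52143, 52341 |

In each tree, a toll goes to the first listed segment of the trip. Multiplied by 18, the shares of $N$, $N\setminus\{1\}$, $N\setminus\{4\}$, $N\setminus\{5\}$ and $\{2,3\}$ are
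$$(3,3,4,4,4),\ (0,4,4,5,5),\ (5,3,6,0,4),\ (5,5,4,4,0),\ (0,10,8,0,0).$$

All five vectors have sum 18. The differences between the first and the next three have determinant 32 on coordinates $1,4,5$, so the first four vectors are independent. Each of them has inner product 62 with $(2,0,8,5,1)$, whereas the fifth has inner product 64. Hence the five vectors span $\mathbb R^5$.

All five trips contain the link $\{2,3\}$. Thus $\mathbf 1_2-\mathbf 1_3$ is a difference of two loss vectors at that link. For this extension of SCS, no rule, linear or otherwise, gives the losses of segments 2 and 3 in terms of the other losses and the total.

## 7. Concluding remarks

We have described all linear link fairness axioms that single out a monotone method on a fixed network. We have also shown that a monotone method obeying any determinate division of link losses obeys a linear one. Each axiom in the list compares the two sides of a link as seen by a random walk. A priori unions, which are usually part of the data, can here be read off from the method. The table summarizes the examples.

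| Method | Network | Monotone | In the core | Link determinacy |
|---|---|---|---|---|
| SES, positively weighted Shapley values | any | yes | yes | yes |
| SCS, methods of Proposition 6.1 | line | yes | yes | yes |
| Owen values | complete | yes | yes | yes |
| Average of SES and SCS | line, $n=5$ | yes | yes | no |
| Average tree extension of SCS | ring with a spur | yes | yes | no |

Three restrictions suggest further work. First, toll monotonicity excludes methods that give nothing to some segments of a trip. Second, the converse results use all connected sets as trips. These are ordinary routes on lines, rings and complete networks, but elsewhere they may include tours that revisit a segment, and a smaller route family may admit more methods. Third, a blockage removes tolls but leaves the network unchanged. We do not classify axioms for graph games in which the sharing rule itself changes when a link is deleted.

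## Appendix. Logical independence of the axioms

Each of the first four methods violates exactly one axiom of Theorem 4.1.

1. Twice the SES method violates only efficiency.
2. Equal division of the total toll among all segments violates only toll monotonicity.
3. On a line with three segments, modify SES by setting $\mu_N=(3/5,1/5,1/5)$. At either link, the loss of the third segment and the total reveal both lost tolls. This linear method violates only extension monotonicity.
4. On a line with four segments, modify SES by setting $\mu_N=(1/4,3/10,1/5,1/4)$. This linear method is monotone and sensitive. It violates (10) for $[1,4]$, so it fails link determinacy and stretch determinacy.

Sensitivity cannot be omitted from Theorem 5.2. On a line with seven segments, let each trip of length at least two give half its toll to its even segments, in equal parts. Divide the other half among its odd segments by method 4, applied to the line $1,3,5,7$. One-segment trips keep their tolls. This method is monotone. It satisfies link determinacy, because at every link the odd and the even segments lose the same total. However, segments 3 and 5 have equal shares in $[1,6]$, $[2,7]$ and $[2,6]$, but not in $[1,7]$. By (10), it is not an SWS method.

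Partial disruptions are needed in Theorem 5.1. With two segments, let each keep its own toll, and split the common toll into two strictly increasing nonlinear functions of it. This method is monotone, and the loss vector of a complete blockage is determined by its total. It satisfies no nonzero linear fairness equation.
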